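\documentclass[12pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathsf E}
\newcommand{\Prob}{\mathsf P}
\newcommand{\cL}{\mathcal L}
\newcommand{\one}{\mathbf 1}

\title{Strategic Queues with Any Number of Priority Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study balking and reneging in an observable M/M/1 queue with $m$ preemptive priority classes, each with its own arrival rate, service rate, reward, and linear waiting cost. The equilibrium is known for two classes. For every $m$, with ties resolved in favor of staying, we prove that there is a unique subgame perfect equilibrium. A customer stays exactly when an index of the higher-priority queue does not exceed a cutoff determined by his rank within his class. If service rates are equal and the higher classes use position thresholds that weakly increase as priority falls, then the next class also uses a position threshold, for which we give a formula. Finally, the monotonicity of the two-class equilibrium holds for all arrival rates, rewards, and costs if and only if $m\le2$, or $m=3$ and the two top classes have the same service rate. In every other case there are parameters for which a customer balks at some queue, but joins it if one more person is ahead of him.
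\end{abstract}

\section{Introduction}

\subsection{The Problem}

Emergency departments commonly sort patients into five levels of urgency, and computing facilities often offer several tiers of service. A customer in such a system can be overtaken after joining, so he must decide both whether to enter and when to give up.

With a single class the answer is the threshold rule of \citet{Naor}. With two classes it is again a threshold rule, as shown by \citet{AS} for equal service rates and by \citet{DS} for arbitrary ones. The two-class problem is tractable because high-priority customers never renege, so that their number is a birth-and-death process.

A third class faces a different situation. The customers who overtake it form a multidimensional process, and they push one another out of the system. The arrival of a top-priority customer adds work, but it may also cause middle-priority customers to leave. It is therefore not even clear that a longer queue is bad news.

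\subsection{Our Contribution}

We extend the equilibrium theorem of \citet{DS} to any number of classes with arbitrary positive parameters (Theorem~\ref{th:main}). We keep their order of moves and their convention that indifferent customers stay. We drop the restriction to symmetric stationary strategies, so uniqueness holds among all history-dependent and randomized profiles. For each class, the configuration of the higher classes matters only through one number, its index. This index is compared with a decreasing sequence of cutoffs, obtained by iterating one scalar function.

Next we turn to a common service rate $\mu$. Suppose that the classes above class $k$ use thresholds $L_1\le\dots\le L_{k-1}$ on their overall position in line. We prove that a class-$k$ customer, with reward $R_k$ and cost rate $C_k$, accepts position $t$ if and only if
\[
\frac{\E[(t-Q_k)^+]}{\mu\,\Prob(Q_k=0)}\le\frac{R_k}{C_k},
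\]
where $Q_k$ is the stationary number of higher-priority customers (Theorem~\ref{th:equal}). The composition of the queue ahead of him is irrelevant to this decision, even though its length is in general not a Markov process. In this case the law of $Q_k$ can be computed in a number of arithmetic operations polynomial in $k$ and $L_{k-1}$.

Lastly, we find exactly which numbers of classes and service rates guarantee that a customer who accepts a queue also accepts every coordinatewise smaller one (Theorem~\ref{th:mono}). With three classes the guarantee holds if and only if the two top classes have equal service rates. With four or more classes no choice of service rates provides it.

\subsection{Related Literature}

The books of \citet{HH03} and \citet{Hassin} survey strategic queueing. In \citet{AY} and \citet{HH97} customers buy their priority, and the second paper shows that equilibria can be multiple. Here priorities are exogenous.

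\citet{AS} analyze rational abandonment with two classes and one service rate. They obtain position thresholds and the property that the last customer to arrive is the first to abandon, and they go on to study pricing. The closest work is \citet{DS}, which allows two different service rates and computes the equilibrium through gambler's ruin formulas. We borrow two ideas from that paper. One is to treat the value at one rank as the terminal reward for the next rank, and the other is the coupling in Lemma~\ref{le:coupling}. We know of no earlier solution of this game for three or more classes.

Our index is a continuous-time version of the \emph{grade} of \citet{DTW}, a relative of the index of \citet{Gittins}. The facts about it in Appendix~\ref{ap:index} are standard. The proof of Lemma~\ref{le:total} is suggested by the restart interpretation of such indices, due to \citet{KV}. The substitution used in Proposition~\ref{pr:gf} is classical for priority queues without abandonment; see \citet{Gaver}.

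Incentives that are not monotone in congestion also appear in \citet{HK} and \citet{KSY}. There the observed queue carries information about something hidden, namely a residual service time or earlier balking. In our examples the state is fully observed and service is memoryless.

\subsection{Organization of the Paper}

Section~\ref{se:model} sets up the game and Section~\ref{se:eq} solves it. Section~\ref{se:equal} treats a common service rate, and Section~\ref{se:mono} classifies monotonicity. The appendices contain the optimal stopping background and one deferred proof.

\subsection{Notation}

We write $\N=\{0,1,\dots\}$, $a\wedge b=\min\{a,b\}$, and $a^+=\max\{a,0\}$. The sum of the coordinates of a vector $x$ is $|x|$, and $e_j$ is the $j$th unit vector. For a bijection $F$ and an integer $n$, $F^n$ is the $n$th iterate.

\section{The Model}\label{se:model}

\subsection{Priority Model}

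One server attends to classes $1,\dots,m$. Class $j$ has preemptive priority over class $k$ when $j<k$, and each class is served in order of arrival. Class $k$ has Poisson arrivals of rate $\lambda_k$ and exponential service times of rate $\mu_k$, and all these are independent. A class-$k$ customer pays $C_k$ per unit of time in the system and collects $R_k$ if his service is completed. Leaving is free and final. All parameters are positive and commonly known, and we put $v_k=R_k/C_k$.

A \emph{round} of decisions takes place at time $0$ and after each arrival or service completion. A newcomer is placed at the end of his class. Then each customer present chooses to stay or leave, starting from the back of the line. The \emph{state} of a class-$k$ customer is $(x,b)\in\N^{k-1}\times\N$, where $x_j$ counts the class-$j$ customers and $b$ counts the class-$k$ customers ahead of him. His \emph{position} is $|x|+b+1$.

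\begin{definition}
Strategies may depend on the whole history, be randomized, and differ across customers. An \emph{equilibrium} is a profile such that, at every decision node, on or off the path, the mover's continuation strategy maximizes his expected future payoff, and he stays whenever staying is optimal.
\end{definition}

\subsection{Two Classes}

Let $m=2$ and $N=\lfloor v_1\mu_1\rfloor$. \citet[Theorem~3.2]{DS} prove that every symmetric stationary Markov perfect equilibrium has the following form. Class $1$ accepts positions up to $N$, and a class-$2$ customer in state $(a,b)$ with $a\le N$ stays if and only if $a\le K(b)$, for a weakly decreasing function $K$. They also compute $K$ recursively and prove existence. Our proofs do not rely on these results.

\section{Equilibrium}\label{se:eq}

We first define the index. Let $X$ be a continuous-time Markov chain with generator $\cL$ and a target state $0$. Assume that from each state only finitely many states are accessible, and that $0$ is among them. Let $T$ be the hitting time of $0$. For $w\in\mathbb R$, the \emph{value function} is
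\[
\psi_w(x)=\sup_\tau\E_x\big[w^+\one\{T\le\tau\}-T\wedge\tau\big],
\]
where $\tau$ ranges over stopping times. For a set $D$ with $x\in D$ and $0\notin D$, let $t_D(x)$ be the mean exit time from $D$ and $p_D(x)$ the probability that the exit is into $0$. The \emph{index} is given by $g(0)=0$ and
\begin{equation}\label{eq:index}
\frac1{g(x)}=\max_D\frac{p_D(x)}{t_D(x)},\qquad x\ne0.
\end{equation}
Thus $g(x)$ is the smallest prize for which it is worth starting to wait in state $x$. We use the properties of $\psi_w$ and $g$ listed in Lemma~\ref{le:index} throughout.

Next we describe the queue that results when each class $k$ keeps at most $J_k(x)$ members behind a higher-priority configuration $x$. Let $S_1=\N^0=\{0\}$, let $P_1$ be the identity, and put
\begin{equation}\label{eq:SP}
S_{k+1}=\{(x,n):x\in S_k,\ 0\le n\le J_k(x)\},\qquad
P_{k+1}(x,n)=\big(P_kx,\ n\wedge J_k(P_kx)\big).
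\end{equation}
The map $P_k:\N^{k-1}\to S_k$ removes the customers in excess. Let $X_k$ be the chain on $S_k$ with the following jumps from $x$:
\begin{itemize}
\item to $P_k(x+e_j)$ at rate $\lambda_j$, for each $j<k$;
\item to $P_k(x-e_i)$ at rate $\mu_i$, if $x\neq0$ and $i$ is its first nonzero coordinate.
\end{itemize}
Services lead from any state to $0$, and arrivals in order of priority lead from $0$ to any state. Hence $X_k$ is irreducible. Its generator, value function, and index are denoted by $\cL_k$, $\psi_{k,w}$, and $g_k$.

We now choose the functions $J_k$ one after another. Given $J_1,\dots,J_{k-1}$, define
\begin{gather}
H_k(w)=1-\cL_k\psi_{k,w}(0)=1+\sum_{j<k}\lambda_j\big(w^+-\psi_{k,w}(P_ke_j)\big),\label{eq:H}\\
F_k(w)=w+\frac{H_k(w)}{\mu_k},\qquad \Gamma_k(x,n)=F_k^n(g_k(x)),\notag\\
J_k(x)=\#\{n\ge1:\Gamma_k(x,n)\le v_k\}.\notag
\end{gather}
By Lemma~\ref{le:index}(c), $H_k$ is continuous and weakly increasing, and it equals $1$ for $w\le0$. So $F_k$ is an increasing bijection of $\mathbb R$ with $F_k(w)\ge w+1/\mu_k$. In particular $J_k$ is finite, and the \emph{cutoffs}
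\[
w_k(b)=F_k^{-(b+1)}(v_k),\qquad b\in\N,
\]
are strictly decreasing in $b$.

\begin{theorem}\label{th:main}
For every $m$ and all positive parameters, the game has exactly one equilibrium. In it, a class-$k$ customer in state $(x,b)$ stays if and only if
\begin{equation}\label{eq:rule}
g_k(P_kx)\le w_k(b),\qquad\text{or equivalently}\qquad b<J_k(P_kx).
\end{equation}
For $k\ge2$, the index $g_k$ is weakly increasing on $S_k$ in the coordinate $x_{k-1}$, and $J_k$ is weakly decreasing in it.
\end{theorem}

The proof uses two lemmas. The first solves a customer's problem when nobody in his own class reneges. Let $\hat X_k$ be the chain on $S_k\times\N$ whose first component moves as $X_k$, and which also jumps from $(0,n)$ to $(0,n-1)$ at rate $\mu_k$ when $n\ge1$. Its target is $(0,0)$ and its generator is $\hat\cL_k$.

\begin{lemma}\label{le:extended}
The chain $\hat X_k$ has index $\Gamma_k$ and value function $\hat\psi_{k,w}(x,n)=\psi_{k,F_k^{-n}(w)}(x)$.
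\end{lemma}

\begin{proof}
Call the proposed value function $f$. Then $f\ge0$ and $f(0,0)=w^+$. Fix $(x,n)\ne(0,0)$ and let $u=F_k^{-n}(w)$. If $x\ne0$, then $\hat\cL_kf(x,n)=\cL_k\psi_{k,u}(x)$. If $x=0$, then
\[
\hat\cL_kf(0,n)=1-H_k(u)+\mu_k\big(F_k(u)^+-u^+\big)=
\begin{cases}1,&u\ge0,\\(1+\mu_ku)^+,&u<0.\end{cases}
\]
In both cases $\hat\cL_kf(x,n)\le1$, with equality exactly when $g_k(x)\le u$, that is, when $\Gamma_k(x,n)\le w$. When the inequality is strict, $f(x,n)=0$. Parts (a) and (b) of Lemma~\ref{le:index} now identify the value function and the index.
\end{proof}

\begin{lemma}\label{le:coupling}
Let $X_{k+1}$ be built by \eqref{eq:SP} from arbitrary finite functions $J_1,\dots,J_k$ and nonnegative arrival rates. Copies started at $(x,n)$ and $(x,n')$, with $n\le n'$, can be coupled so that their hitting times of $0$ satisfy $T\le T'$, and so that they coincide once the first copy visits a state $(y,J_k(y))$. For $w\ge0$,
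\begin{equation}\label{eq:coupling}
0\le\psi_{k+1,w}(x,n)-\psi_{k+1,w}(x,n')\le w\,\Prob(T<T').
\end{equation}
\end{lemma}

\begin{proof}
Give each class one arrival clock and one service clock, shared by both copies. The first $k-1$ coordinates then agree at all times. Each event applies the same weakly increasing map to the two last coordinates, so these stay ordered. They are equal when the smaller one reaches its upper bound.

If $\tau'$ is optimal for the second copy, it earns at least as much for the first. If $\tau$ is optimal for the first copy, then $\tau\wedge T$ has the same cost for the second, and it can lose the prize only on $\{T<T'\}$. This gives \eqref{eq:coupling}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Consider a class-$k$ customer, Tom, who is about to move in state $(x,b)$. Suppose that everyone who is or will be ahead of him follows \eqref{eq:rule}. Each of them moves before the customers in front of her, and so sees the configuration ahead of her as it was at the start of the round. Hence a round changes the counts ahead of Tom by the map $P_{k+1}$. Customers behind him do not affect these counts.

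Let $Z_t=(y,n)$ record, after each round and assuming that Tom never leaves, the higher-priority configuration $y$ and the number $n$ of class-$k$ customers up to and including him. Then
\[
Z_0=\big(P_kx,\ (b\wedge J_k(P_kx))+1\big).
\]
The process $Z$ is Markov in the filtration generated by all clocks and randomizations. It moves as $\hat X_k$, except that after each jump $n$ is cut to $n\wedge(J_k(y)+1)$. Tom is served at the time $T$ when $Z$ hits $(0,0)$. Any strategy of his determines a leaving time $\tau$ and earns
\[
C_k\,\E\big[v_k\one\{T\le\tau\}-T\wedge\tau\big].
\]

Let $V=\hat\psi_{k,v_k}$. By Lemma~\ref{le:extended}, for $n\ge1$,
\begin{align*}
n\le J_k(y)&\ \Longrightarrow\ \hat\cL_kV(y,n)=1,\\
n>J_k(y)&\ \Longrightarrow\ \hat\cL_kV(y,n)<1\ \text{ and }\ V(y,n)=0.
\end{align*}
A cut replaces one state where $V$ vanishes by another. Therefore the generator of $Z$ applied to $V$ equals $\hat\cL_kV$, and identity \eqref{eq:dynkin} applies to $Z$ and $V$. It shows that no strategy earns more than $C_kV(Z_0)$. Under \eqref{eq:rule}, Tom leaves at the first time that $n>J_k(y)$, and \eqref{eq:dynkin} shows that this earns exactly $C_kV(Z_0)$.

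So if $b<J_k(P_kx)$, staying is optimal. If $b\ge J_k(P_kx)$, then $V(Z_0)=0$ and $\hat\cL_kV(Z_0)<1$. Staying forces $\tau>0$, and then \eqref{eq:dynkin} gives a strictly negative payoff. It follows that \eqref{eq:rule} is an equilibrium.

For uniqueness, take any equilibrium and argue by lexicographic induction on $(k,b)$. Everyone who is or will be ahead of Tom has a smaller pair at each of her remaining decision nodes, so she follows \eqref{eq:rule}. For $(k,b)=(1,0)$ there is no such customer. The previous paragraph and the tie-breaking rule then force Tom's current action to agree with \eqref{eq:rule}.

The last assertion follows from the first inequality in \eqref{eq:coupling} and Lemma~\ref{le:index}(b).
\end{proof}

\begin{remark}
For $k=1$ we have $H_1\equiv1$ and $J_1=\lfloor v_1\mu_1\rfloor$, which is Naor's rule. For $k=2$ we recover the threshold of \citet{DS} as $K(b)=\max\{a\in S_2:g_2(a)\le w_2(b)\}$, with $\max\varnothing=-1$. For every $k$, the index $g_k$ involves no parameter of class $k$, and $J_k$ does not depend on $\lambda_k$.
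\end{remark}

\section{Equal Service Rates}\label{se:equal}

The size of $S_k$ can be exponential in $k$. In this section we give conditions under which each class's strategy reduces to one integer. Say that class $j$ has \emph{position threshold} $L_j$ if $J_j(x)=(L_j-|x|)^+$ on $S_j$. Class $1$ always has one.

Let $Q_k$ have the stationary law of $|X_k|$. When the classes above $k$ share the service rate $\mu$, define for $t\in\N$
\[
\sigma_k(t)=\frac{\Prob(Q_k\le t)}{\Prob(Q_k=0)},\qquad
G_k(t)=\frac1\mu\sum_{d=0}^{t-1}\sigma_k(d)=\frac{\E[(t-Q_k)^+]}{\mu\,\Prob(Q_k=0)}.
\]

\begin{theorem}\label{th:equal}
Let $k\ge2$. Suppose that $\mu_1=\dots=\mu_{k-1}=\mu$ and that classes $1,\dots,k-1$ have position thresholds $L_1\le\dots\le L_{k-1}$.
\begin{enumerate}
\item[(a)] We have $g_k(x)=G_k(|x|)$. Moreover $H_k(G_k(t))=\sigma_k(t)$ for all $t\in\N$, and $H_k$ is affine between consecutive points $G_k(t)$.
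\item[(b)] If also $\mu_k=\mu$, then class $k$ has the position threshold $L_k=\max\{t:G_k(t)\le v_k\}$.
\end{enumerate}
\end{theorem}

Call \emph{capped system} the chain for $p$ classes built by \eqref{eq:SP} from $J_j(x)=(L_j-|x|)^+$, with a common service rate and nonnegative arrival rates. We allow $L_p=\infty$ if $\lambda_p=0$. In a capped system a service completion makes nobody renege. An arrival makes at most one customer leave, because one departure restores the positions of all those behind it. So services reduce $|x|$ by one, and arrivals never reduce it.

\begin{lemma}\label{le:total}
In a capped system, let $t\ge1$ be an integer such that the numbers $\ell_j=L_j\wedge t$ satisfy $\ell_1\le\dots\le\ell_p=t$. Then all states with $|x|=t$ have the same index, and all states with $|x|>t$ have a larger one. The common index is the mean time to empty the system with caps $\ell_j$, starting from any state with $|x|=t$.
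\end{lemma}

\begin{proof}
We first work in the system with caps $\ell_j$. Put $y_l=x_1+\dots+x_l$. The states are those with $y_l\le\ell_l$ for all $l$, and they are exactly the states of the original system with $|x|\le t$. Define
\begin{equation}\label{eq:z}
z_j=\min_{l\ge j}(\ell_l-y_l),\qquad j=1,\dots,p.
\end{equation}
We claim that $z=(z_1,\dots,z_p)$ is a Markov chain. There are three kinds of events.
\begin{itemize}
\item A service, which has rate $\mu$, sends each $y_l$ to $(y_l-1)^+$. Since the caps are ordered, it sends $z_j$ to $(z_j+1)\wedge\ell_j$.
\item A class-$i$ arrival with $z_i\ge1$ raises $y_l$ by one for all $l\ge i$. It sends $z_j$ to $z_j-1$ for $j\ge i$, and to $z_j\wedge(z_i-1)$ for $j<i$.
\item For a class-$i$ arrival with $z_i=0$, let $l\ge i$ be the first class with $y_l=\ell_l$. If $l=i$, the newcomer balks. If $l>i$, then $y_{l-1}<\ell_{l-1}\le y_l$, so class $l$ is present and its last member leaves. Only $y_i,\dots,y_{l-1}$ change. Thus $z_j$ remains $0$ for $j\le l$ and is unchanged for $j>l$.
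\end{itemize}
This proves the claim. Now $|x|=t$ exactly when $z=0$, and $x=0$ exactly when $z_p=t$. Hence the mean emptying time $h(x)$ takes a single value $\gamma$ on $\{|x|=t\}$. Comparing $x$ with $x+(t-|x|)e_p$ by Lemma~\ref{le:coupling} gives $h\le\gamma$ everywhere.

Return to the original system, with generator $\cL$. Let $f=\gamma-h$ on $\{|x|\le t\}$ and $f=0$ elsewhere. Then $f\ge0$, $f(0)=\gamma$, and $f$ vanishes on $\{|x|\ge t\}$. The two systems have the same jumps from states with $|x|<t$. From states with $|x|=t$ they have the same services, and arrivals lead in both to states where $f=0$. Therefore $\cL f=1$ on $\{0<|x|\le t\}$. On $\{|x|>t\}$ we have $\cL f=0$. By Lemma~\ref{le:index}(a), $f=\psi_\gamma$, and part (b) of that lemma gives the result.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:equal}]
Part (a) does not involve $\mu_k$, so we may assume $\mu_k=\mu$ throughout. Then $\hat X_k$ is a capped system whose last class has no arrivals and an infinite cap. By Lemmas~\ref{le:extended} and~\ref{le:total}, $\Gamma_k(x,n)$ depends only on $|x|+n$. Evaluating it at $x=0$ gives
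\begin{equation}\label{eq:gamma}
\Gamma_k(x,n)=\gamma(|x|+n),\qquad\text{where }\gamma(t)=F_k^t(0).
\end{equation}
In particular $g_k(x)=\gamma(|x|)$, and $\gamma$ is strictly increasing.

Fix $t\in\N$ and let $\psi=\psi_{k,\gamma(t)}$. By Lemma~\ref{le:index}(b), $\cL_k\psi=1$ on $\{0<|x|\le t\}$, and $\psi=0$ on $\{|x|\ge t\}$. The latter implies $\cL_k\psi=0$ on $\{|x|>t\}$. The stationary mean of $\cL_k\psi$ is zero, so
\[
\Prob(Q_k=0)\big(1-H_k(\gamma(t))\big)+\Prob(1\le Q_k\le t)=0.
\]
Thus $H_k(\gamma(t))=\sigma_k(t)$ and $\gamma(t+1)=\gamma(t)+\sigma_k(t)/\mu$. Since $\gamma(0)=0$, we get $\gamma=G_k$. Lemma~\ref{le:index}(c) shows that $H_k$ is affine between these points. Part (b) follows from \eqref{eq:gamma} and the definition of $J_k$.
\end{proof}

Induction on $k$ gives a condition that can be checked one class at a time.

\begin{corollary}
Suppose that all service rates are equal and that $v_k\ge G_k(L_{k-1})$ for $k=2,\dots,m-1$, with $L_2,L_3,\dots$ defined successively by Theorem~\ref{th:equal}(b). Then every class $k$ has position threshold $L_k$.
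\end{corollary}

For $m=2$ the condition is empty, and we obtain the position threshold of \citet{AS}. Remark~\ref{re:order} shows that it cannot be omitted for $m=3$.

The law of $Q_k$ can be found without enumerating $S_k$. Let $[\,\cdot\,]_L$ denote the Taylor polynomial of degree $L$ at $u=0$.

\begin{proposition}\label{pr:gf}
Under the hypotheses of Theorem~\ref{th:equal}, let $\Phi_0=1$. For $1\le j<k$ and $s\ge0$, with $s'=s+\lambda_j(1-u)$, let
\begin{equation}\label{eq:gf}
\Phi_j(u,s)=\left[\frac{\mu(1-u)-us\,\Phi_j(1,s)}{\mu(1-u)-us'\,\Phi_{j-1}(1,s')}\;\Phi_{j-1}(u,s')\right]_{L_j}.
\end{equation}
At $u=1$ this is a linear equation for $\Phi_j(1,s)$, and it has a unique solution. We have
\[
\Phi_{k-1}(u,0)=\E[u^{Q_k}]/\Prob(Q_k=0),
\]
and this polynomial can be computed in a number of arithmetic operations polynomial in $k$ and $L_{k-1}$.
\end{proposition}

The proof is in Appendix~\ref{ap:proofs}.

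\section{Monotonicity of the Equilibrium Strategy}\label{se:mono}

Call the equilibrium \emph{monotone} if every $J_k$ is weakly decreasing on $S_k$ for the coordinatewise order. This is the direct analogue of the two-class threshold property. Since $X_k$ is irreducible, the definition involves only configurations that recur on the equilibrium path.

\begin{theorem}\label{th:mono}
Fix $m$ and $\mu_1,\dots,\mu_m$. The equilibrium is monotone for all positive arrival rates, rewards, and costs if and only if
\[
m\le2,\qquad\text{or}\qquad m=3\ \text{ and }\ \mu_1=\mu_2.
\]
In all other cases there are positive parameters, a class $k\in\{3,4\}$, and states $x,x+e_j\in S_k$ such that a class-$k$ customer with $b=0$ strictly prefers to leave at $x$ and strictly prefers to stay at $x+e_j$.
\end{theorem}

\subsection{The Monotone Case}

\begin{proposition}\label{pr:pos}
If $\mu_1=\mu_2$, then $g_3(x)$ is a strictly increasing function of $|x|$.
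\end{proposition}

\begin{proof}
By Theorem~\ref{th:equal}(b), class $2$ has a position threshold $L_2$. If $L_1\le L_2$, apply Theorem~\ref{th:equal}(a). Otherwise Lemma~\ref{le:total} covers the totals $1\le t\le L_2$. For $L_2<t\le L_1$ the only state of total $t$ is $(t,0)$, and it can jump only to $(t\pm1,0)$.

For such $t$, let $w=g_3(t-1,0)$, so that $\psi_{3,w}(t-1,0)=0$. At a positive maximum of $\psi_{3,w}$ over $\{(a,0):a\ge t\}$ we would have $\cL_3\psi_{3,w}\le0$, against Lemma~\ref{le:index}(a). So $\psi_{3,w}$ vanishes on this set. Hence $\cL_3\psi_{3,w}(t,0)=0$, which gives $g_3(t,0)>w$.
\end{proof}

\subsection{Three Classes with Unequal Service Rates}

Choose the time unit so that $\mu_1=1$. Put $r=1/\mu_2$ and $\rho=\lambda_1$, and let $v_1=N$ be an integer. In this subsection $g,H,F,\Gamma,J,\sigma$ refer to class $2$. By Theorem~\ref{th:equal}(a), for $0\le a\le N$,
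\[
H(g(a))=\sigma(a)=1+\rho+\dots+\rho^a,\qquad g(a)=\sigma(0)+\dots+\sigma(a-1).
\]
By Lemma~\ref{le:total}, $g(N)$ is the mean time for $X_2$ to go from $N$ to $0$. We also have
\begin{equation}\label{eq:Hbounds}
H(w)\le1+\rho w\quad(w\ge0),\qquad H(w)\ge(\rho-1)w\quad(0\le w\le g(N)).
\end{equation}
The first bound comes from \eqref{eq:H}. The second holds at the breakpoints, because $(\rho-1)g(a)=\sigma(a)-a-1$, and therefore holds between them.

The set $S_k$ and the map $P_k$ do not depend on $\lambda_{k-1}$. So \eqref{eq:index} shows that $g_k$ is continuous in $\lambda_{k-1}\in[0,\infty)$. A strict inequality between indices at $\lambda_{k-1}=0$ thus persists for small positive values.

\begin{proposition}\label{pr:fast}
If $\mu_1>\mu_2$, there are positive parameters and states $(0,n),(1,n)\in S_3$ with $g_3(1,n)<g_3(0,n)$.
\end{proposition}

In the construction, a burst of class-$1$ arrivals replaces slow customers with fast ones.

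\begin{proof}
Here $r>1$. Take $\rho=r^{N-3/2}$ and let $N\to\infty$, so that $N/\rho\to0$. Put $u=g(N)$ and $y=F^{-(N-2)}(u)$. Then
\[
u=(1+o(1))\rho^{N-1}=(1+o(1))\sqrt r\,(r\rho)^{N-2}.
\]
By \eqref{eq:Hbounds}, $F(w)\le r(\rho+2)w$ for $w\ge1$. Hence $F^{N-2}(1)<u$ for large $N$, that is, $y>1$. The iterates $y,F(y),\dots,F^{N-2}(y)$ lie in $[1,u]$, so \eqref{eq:Hbounds} also gives $u\ge y\,(r(\rho-1))^{N-2}$. Therefore
\begin{equation}\label{eq:y}
1<y\le\sqrt r+o(1).
\end{equation}

For $a<N$ we have $F(g(a))=g(a)+r\sigma(a)>g(a+1)$, and so
\begin{equation}\label{eq:swap}
\Gamma(a+1,n-1)<\Gamma(a,n),\qquad n\ge1.
\end{equation}
Choose $v_2=\Gamma(1,N-1)=F^{N-1}(1)$. Then $v_2<F^{N-1}(y)=\Gamma(N,1)$. With \eqref{eq:swap}, this gives $J(0)=N-1$ and $J(a)=N-a$ for $1\le a\le N$.

Set $\lambda_2=0$. On $S_3$, the chain $X_3$ differs from $\hat X_2$ only in one respect. For $1\le a<N$, an arrival at $(a,N-a)$ leads to $(a+1,N-a-1)$ instead of $(a+1,N-a)$. By \eqref{eq:swap}, both states have $\Gamma\ge\Gamma(N,0)=u$, so $\hat\psi_{2,u}$ vanishes at both. Lemma~\ref{le:index}(a) gives $\psi_{3,u}=\hat\psi_{2,u}$ on $S_3$. In particular, $\psi_{3,u}(0,N-2)=y$.

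Let $w=g_3(1,N-1)$, and apply \eqref{eq:index} with $D=\{(a,N-a),(a,0):1\le a\le N\}$. The exit from $D$ is into $0$ exactly when the first $N-1$ jumps are arrivals. Thus $p_D=(1+1/\rho)^{-(N-1)}$ and $t_D\le(N-1)/(1+\rho)+p_Du$, which gives $w\le u+o(1)$. By Lemma~\ref{le:index}(c), $\psi_{3,w}(0,N-2)\le y+o(1)$. Since $\psi_{3,w}(1,N-1)=0$, \eqref{eq:y} yields
\[
\cL_3\psi_{3,w}(0,N-1)\le\frac1r\,\psi_{3,w}(0,N-2)\le\frac1{\sqrt r}+o(1).
\]
For large $N$ this is less than $1$, so $g_3(0,N-1)>w$. Fix such an $N$ and take $\lambda_2>0$ small.
\end{proof}

\begin{proposition}\label{pr:slow}
If $\mu_1<\mu_2$, there are positive parameters and states $(0,n),(1,n)\in S_3$ with $g_3(1,n)<g_3(0,n)$.
\end{proposition}

This time class $2$ arrives so often that the best chance for the system to empty comes after class $1$ has driven it out.

\begin{proof}
Here $r<1$. Fix $N$ with $1+r(N+1)<N$, and let $v_2=N$. Since $\Gamma(N,1)>g(N)\ge N$, we have $J(N)=0$. By \eqref{eq:Hbounds} and $H\ge1$, $\Gamma(1,N+1)\to1+r(N+1)$ as $\rho\to0$. Fix $\rho>0$ so small that $n:=J(1)\ge N+1$. Now let $\lambda_2\to\infty$, and put $w=g_3(1,n)$ and $\psi=\psi_{3,w}$.

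We first bound $w$. The class-$1$ count is autonomous and $J(N)=0$. So the mean time to reach $(N,0)$ from any state is at most a constant $A$ independent of $\lambda_2$. The first jump from $(N,0)$ is a service. With probability at least $p=(1+\rho+\lambda_2)^{-(N-1)}$, the next $N-1$ jumps are also services and the system empties. Every mean holding time along this run is at most $1$. Hence $M=\max_x\E_xT$ satisfies $M\le A+N+(1-p)M$, and
\begin{equation}\label{eq:wbound}
w\le M=O(\lambda_2^{N-1}).
\end{equation}

Next couple copies from $(0,n-1)$ and $(0,n)$ as in Lemma~\ref{le:coupling}. On $\{T<T'\}$, the first copy empties without visiting $B=\{(a,J(a)):0\le a\le N\}$. Any reneging would put it in $B$, so it must complete at least $n-1\ge N$ services while avoiding $B$.

From any state outside $B$, at most $J(0)$ consecutive class-$2$ arrivals lead into $B$. Some other jump interrupts them with probability at most $J(0)(\rho+\mu_2)/\lambda_2$. The strong Markov property gives $\Prob(T<T')=O(\lambda_2^{-N})$.

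At $(0,n)$ no arrival increases $\psi$, by \eqref{eq:coupling} and because $\psi(1,n)=0$. Using \eqref{eq:coupling} and \eqref{eq:wbound},
\[
\cL_3\psi(0,n)\le\mu_2\big(\psi(0,n-1)-\psi(0,n)\big)\le\mu_2\,w\,\Prob(T<T')=O(1/\lambda_2).
\]
For large $\lambda_2$ this is less than $1$, so $g_3(0,n)>w$.
\end{proof}

\subsection{Four or More Classes}

\begin{proposition}\label{pr:four}
If $\mu_1=\mu_2=\mu_3$, there are positive parameters for which $(1,0,1)$ and $(2,0,1)$ belong to $S_4$ and $g_4(2,0,1)<g_4(1,0,1)$.
\end{proposition}

\begin{proof}
Normalize the common rate to $1$, and take $\lambda_1=1$, $\lambda_2=5$, $v_1=3$, $v_2=2$. Then $L_1=3$ and $L_2=1$. Class $2$ balks whenever class $1$ is present, so $g_3(a,0)=g_2(a)$, which equals $1,3,6$ for $a=1,2,3$. Also $g_3(0,1)=1$, by Proposition~\ref{pr:pos}. Take $v_3=F_3(4)$. Then $J_3(3,0)=0$, and $J_3\ge1$ on the rest of $S_3$.

Set $\lambda_3=0$ and $w=g_4(2,0,1)$. From $(2,0,1)$, the set
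\[
D=\{(2,0,1),(3,0,0),(2,0,0),(1,0,0)\}
\]
has $p_D=1/2$ and $t_D=1/2+6/2$. Hence $w\le7$.

Let $\alpha,\beta,\delta$ be the values of $\psi_{4,w}$ at $(0,0,1)$, $(1,0,1)$, $(0,1,1)$. Suppose that $g_4(1,0,1)\le w$. Then $\cL_4\psi_{4,w}(1,0,1)=1$, which reads $\alpha=1+2\beta$. Lemma~\ref{le:index}(a) at $(0,1,1)$ gives $\delta=(\alpha+\beta-1)^+/2=3\beta/2$. Since $\alpha>0$, the same lemma at $(0,0,1)$ gives
\[
(w-\alpha)+(\beta-\alpha)+5(\delta-\alpha)=1.
\]
So $w=8+11\beta/2\ge8$, a contradiction. Thus $g_4(1,0,1)>w$, and the inequality persists for small $\lambda_3>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mono}]
Sufficiency follows from Theorem~\ref{th:main} and Proposition~\ref{pr:pos}.

For the converse, it is enough to find states of $S_k$ with $g_k(x+e_j)<g_k(x)$. Indeed, we can then choose $v_k$ so that $w_k(0)$ lies strictly between the two indices. The proof of Theorem~\ref{th:main} shows that both preferences are strict.

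If $m\ge3$ and $\mu_1\ne\mu_2$, use Proposition~\ref{pr:fast} or~\ref{pr:slow}. If $m\ge4$ and $\mu_1=\mu_2\ne\mu_3$, take $v_1<1/\mu_1$. Class $1$ then never joins, and the same propositions apply to classes $2,3,4$. If $m\ge4$ and $\mu_1=\mu_2=\mu_3$, use Proposition~\ref{pr:four}.
\end{proof}

In each example, a service completion takes $x+e_j$ to $x$. The customer therefore reneges at the moment the line moves forward.

\begin{remark}\label{re:order}
In Proposition~\ref{pr:four} we have $L_2<L_1$, $F_3(0)=1$, and $F_3(1)=8$. Therefore
\[
\Gamma_3((2,0),1)=F_3(3)<v_3<F_3(8)=\Gamma_3((0,0),3).
\]
A class-$3$ customer accepts the third position behind two class-$1$ customers, and refuses it behind two of his own class. So the ordering of the thresholds cannot be removed from Theorem~\ref{th:equal}(b).
\end{remark}

\appendix

\section{Optimal Stopping and the Index}\label{ap:index}

Let $X$, $\psi_w$, and $g$ be as at the start of Section~\ref{se:eq}. The following facts are standard; compare \citet{DTW}. We prove them in the form that we need.

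\begin{lemma}\label{le:index}
\begin{enumerate}
\item[(a)] The value function $\psi_w$ is the only $\psi\ge0$ such that $\psi(0)=w^+$ and, for $x\ne0$, $\cL\psi(x)\le1$, with equality whenever $\psi(x)>0$. The supremum that defines it is attained. It is unchanged if $\tau$ may use a larger filtration in which $X$ remains Markov.
\item[(b)] We have $\psi_w(x)>0$ if and only if $g(x)<w$. For $x\neq0$, we have $\cL\psi_w(x)=1$ if and only if $g(x)\le w$.
\item[(c)] The map $w\mapsto\psi_w(x)$ is weakly increasing and $1$-Lipschitz. It is affine on every interval whose interior contains no value of $g$. Also, $g(x)\le\E_xT$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $q(x,y)$, $y\ne x$, be the jump rates, and let $q(x)$ be their sum. Keep $\psi(0)=w^+$, start from $\psi=0$ elsewhere, and iterate
\[
\psi(x)\leftarrow\frac1{q(x)}\Big(\sum_{y\ne x}q(x,y)\psi(y)-1\Big)^+.
\]
The iterates increase and are bounded by $w^+$. Their limit satisfies the conditions in (a).

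For any $\psi$ satisfying these conditions and any stopping time $\tau$, Dynkin's formula applies because $\E_xT<\infty$ and only finitely many states are accessible. It gives
\begin{equation}\label{eq:dynkin}
\begin{split}
\E_x\big[w^+\one\{T\le\tau\}-T\wedge\tau\big]
={}&\psi(x)-\E_x\big[\psi(X_\tau)\one\{\tau<T\}\big]\\
&-\E_x\int_0^{T\wedge\tau}\big(1-\cL\psi(X_t)\big)\,dt.
\end{split}
\end{equation}
Both subtracted terms are nonnegative. They vanish when $\tau$ is the exit time from $D^*=\{y\ne0:\cL\psi(y)=1\}$. This proves (a).

Part (b) is immediate at $x=0$. For $x\ne0$, apply \eqref{eq:dynkin} to the exit times from the sets $D$ in \eqref{eq:index}, for which its left side is $w^+p_D-t_D$. If $\psi_w(x)>0$, this is positive for $D^*$, so $g(x)<w$. If $\psi_w(x)=0$ and $x\in D^*$, its maximum over $D$ is zero, so $g(x)=w$. If $x\notin D^*$, it is negative for every $D$, so $g(x)>w$.

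For (c), $\psi_w(x)$ is a supremum of weakly increasing $1$-Lipschitz functions of $w$. By (b), the optimal set $D^*$ is constant on an open interval that contains no value of $g$. The last bound follows by taking $D$ to be the set of all nonzero states.
\end{proof}

\section{Additional Proofs}\label{ap:proofs}

\begin{proof}[Proof of Proposition~\ref{pr:gf}]
For $s\ge0$, the restriction of $\cL_{j+1}-s$ to the nonzero states is invertible. So there is a unique row vector $\nu_j^s$ on $S_{j+1}$ such that $\nu_j^s(0)=1$ and $\nu_j^s(\cL_{j+1}-s)$ vanishes off $0$. Its entries are rational in $s$, with no poles in $[0,\infty)$, and $\nu_j^0$ is proportional to the stationary law.

We define $\Phi_j(u,s)=\sum_x\nu_j^s(x)u^{|x|}$ and show that it is the unique solution of \eqref{eq:gf}. Let $\delta_0$ be the unit mass at the empty state. Summing coordinates gives
\begin{equation}\label{eq:nu}
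\nu_j^s(\cL_{j+1}-s)=-s\,\Phi_j(1,s)\,\delta_0.
\end{equation}
If $L_j=0$, both sides of \eqref{eq:gf} equal $1$, so assume $L_j\ge1$.

Let $\mathcal M$ be the generator on $S_j\times\N$ of the system in which class $j$ has no cap. For $c\in\mathbb R$, define numbers $\xi_c(x,n)$ by the power series identity
\[
\sum_n\xi_c(x,n)u^n=A_c(u)\,\nu_{j-1}^{s'}(x),\qquad
A_c(u)=\frac{\mu(1-u)-cu}{\mu(1-u)-us'\Phi_{j-1}(1,s')}.
\]
Then $\xi_c(0,0)=1$. The generating function in $n$ of $\xi_c(\mathcal M-s)$ is
\[
A_c(u)\,\nu_{j-1}^{s'}(\cL_j-s')+\mu\,\frac{1-u}u\big(A_c(u)-1\big)\delta_0.
\]
By \eqref{eq:nu} for $j-1$, this equals $-c\,\delta_0$.

Let $\eta_c=\eta_0+c\eta'$ be the restriction of $\xi_c$ to the states of total at most $L_j$. Since the thresholds are ordered, these states form $S_{j+1}$. The generating function of the total under $\eta_c$ is $[A_c(u)\Phi_{j-1}(u,s')]_{L_j}$. The equation obtained from \eqref{eq:gf} at $u=1$, with unknown $\theta$, is therefore
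\begin{equation}\label{eq:theta}
\theta=\eta_0(S_{j+1})+s\theta\,\eta'(S_{j+1}).
\end{equation}

The generators $\mathcal M$ and $\cL_{j+1}$ have the same jumps into and out of each state of total less than $L_j$. Hence
\[
\eta_c(\cL_{j+1}-s)=-c\,\delta_0+\zeta_c,
\]
where $\zeta_c$ is supported on the states of total $L_j$ and has total signed mass $c-s\eta_c(S_{j+1})$. Push this identity forward by the map $z$ of \eqref{eq:z}, with $p=j$ and $t=L_j$. The image process is Markov, with some generator $\bar\cL$. The empty state is alone in its fiber, and all states of total $L_j$ have the same image. So a signed measure of zero mass on those states has image zero. We denote images by bars.

If $s\eta'(S_{j+1})=1$, the coefficient of $c$ gives $\bar\eta'(\bar\cL-s)=-\delta_0$. But $\bar\eta'$ vanishes at the empty state, so invertibility on the other states forces $\bar\eta'=0$, a contradiction. Hence \eqref{eq:theta} has a unique solution $\theta$.

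For $c=s\theta$, the mass of $\zeta_c$ is zero. Then $\bar\eta_c$ and $\bar\nu_j^s$ both equal $1$ at the empty state and solve the same equations elsewhere, so they coincide. The total is a function of $z$. This gives $\theta=\Phi_j(1,s)$ and \eqref{eq:gf}.

For the operation count, put $\Lambda_j=\sum_{j<i<k}\lambda_i$ and $d_j=\sum_{j<i<k}L_i$. Compute $\Phi_j(u,\Lambda_j+\varepsilon)$ up to order $d_j$ in $\varepsilon$, for $j=1,\dots,k-1$ in turn. In \eqref{eq:gf} we then have $s'=\Lambda_{j-1}+\varepsilon-\lambda_ju$. So this step needs $\Phi_{j-1}$ only up to order $d_j+L_j=d_{j-1}$ at $\Lambda_{j-1}$.

Each step consists of a bounded number of linear substitutions, sums, products, and divisions of bivariate power series truncated at degree at most $kL_{k-1}$. The divisors have nonzero constant terms, namely $\mu$ and $1-s\eta'(S_{j+1})$ at $s=\Lambda_j$. The total number of operations is thus polynomial in $k$ and $L_{k-1}$.
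\end{proof}

\end{document}
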